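# The Optimal Trade-off Between Expressiveness and Cost in Black-Box Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well variational inference can approximate a $d$-dimensional strongly log-concave and log-smooth target with a given number of queries, when the variational family is unrestricted. For a fixed condition number and $1\le k\le d^{3/5}$, the smallest worst-case exclusive KL divergence attainable with $d^k$ queries is $\Theta(d/k^2)$. The upper bound is attained by black-box variational inference (BBVI) on polynomial flows, followed by a projection that uses no queries. The lower bound holds for every family and every algorithm, even if each query returns all derivatives. In particular, constant KL error costs $\exp(\Theta(\sqrt d\log d))$ queries. We also prove that every integer power of $d$ is a threshold. For each $k$, there are targets on which no algorithm with $o(d^k)$ gradient queries asymptotically beats a mean-field Gaussian, while degree-$k$ BBVI removes nearly all of the error in $O(d^k)$ iterations. The upper bound rests on a fourth-order regularity estimate for optimal transport.

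## 1 Introduction

Variational inference (VI; Jordan et al., 1999) replaces a target distribution $\pi$ by an approximation $q$ that can be used without further access to $\pi$. Black-box VI (BBVI; Ranganath et al., 2014; Titsias and Lázaro-Gredilla, 2014) finds $q$ by running stochastic gradient descent (SGD) on the exclusive Kullback–Leibler (KL) divergence. The user chooses the variational family, which may range from mean-field Gaussians to normalizing flows (Rezende and Mohamed, 2015).

This choice affects the cost. Kim et al. (2025) showed that the explicit dimension factor in the iteration complexity of BBVI is $O(\log d)$ for sub-Gaussian mean-field families, compared with $O(d)$ for full-rank families. They raised the broader question of how expressiveness trades against speed. Their guarantees measure the distance to the best member of the family, which can itself have KL error of order $d$. They therefore leave open how much accuracy a larger budget buys, and which family one should spend it on.

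Formally, let $\pi$ be $\mu$-strongly log-concave and $L$-log-smooth, with fixed condition number $\kappa=L/\mu$. An algorithm queries $\log\pi$ at $T$ points and returns a distribution $\widehat q$ of any form. How small can $\mathbb E\,\mathrm{KL}(\widehat q\,\|\,\pi)$ be in the worst case?

In this work, we answer this question up to constant factors (Section 3). The optimal error is

$$
\Theta\!\left(d\,\Big(\frac{\log d}{\log T}\Big)^{2}\right)\qquad\text{for } d\le T\le \exp(d^{3/5}).
$$

BBVI on polynomial flows attains this rate after a query-free projection, and attains it up to a logarithm of the degree with an explicit sampler. No mixture, neural network or higher-order method has a better rate. Moreover, the cost $d^k$ of degree-$k$ flows has exactly the right exponent. The gap between mean-field and full-rank families is thus the first step of an infinite hierarchy.

The main ingredient of the upper bound is that the Brenier potential from the Gaussian to $\pi$ has four square-integrable derivatives, with squared norm $O(d)$, although we control only two derivatives of $\log\pi$ (Section 4.2). The lower bound hides a spin-glass field in the target and limits how much of it any query can reveal (Section 4.3).

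## 2 Preliminaries

**Notation.** Let $\gamma=\mathcal N(0,I_d)$ and $u\sim\gamma$. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|_{\rm op}$ for the operator norm, $\|\cdot\|_\gamma$ for the $L^2(\gamma)$ norm, and $\mathbb H$ for differential entropy. The orthonormal Hermite polynomials are $h_\beta$, and $f_{[j]}$ is the degree-$j$ Hermite component of $f$. Recall that

$$
\mathbb E|\nabla^r f(u)|^2=\sum_j j(j-1)\cdots(j-r+1)\,\|f_{[j]}\|_\gamma^2. \tag{1}
$$

The letters $c,C$ denote positive absolute constants that may change between occurrences. Subscripts indicate dependence on parameters.

### 2.1 Problem Setup

The target is $\pi\propto e^{-\ell}$, with mode $\bar z$.

**Assumption 1.** $\ell\in C^2(\mathbb R^d)$ and $\mu I\preceq\nabla^2\ell\preceq LI$, where $\kappa=L/\mu>1$.

Rescaling space does not change KL divergences, so we take $\mu L=1$. Let $\mathcal T_{d,\kappa}$ be the class of such targets with $\bar z=0$.

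**Definition 1 (VI Algorithm).** A VI algorithm makes at most $T$ adaptive, possibly randomized queries. It returns a distribution $\widehat q$ determined by the answers and its random seed. A *first-order* query at $x$ returns $(\ell(x),\nabla\ell(x))$. A *local* query returns the germ of $\ell$ at $x$, and hence every derivative that exists there.

The minimax error with first-order queries is

$$
\mathcal R_1(T)=\inf_{\text{algorithms}}\ \sup_{\ell\in\mathcal T_{d,\kappa}}\mathbb E\,\mathrm{KL}(\widehat q\,\|\,\pi).
$$

The error $\mathcal R_{\rm loc}(T)\le\mathcal R_1(T)$ is defined in the same way with local queries. The expectation is outside the divergence. This distinguishes VI from sampling, where only the unconditional law of one output must be close to $\pi$.

### 2.2 Variational Family

Let $\mathcal H$ be the Gaussian Sobolev space of mean-zero functions with norm

$$
\|p\|^2=\mathbb E|\nabla p(u)|^2+\mathbb E|\nabla^2p(u)|^2=\sum_j j^2\|p_{[j]}\|_\gamma^2 .
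$$

**Definition 2 (Polynomial Flow).** Let $\mathcal P_k\subset\mathcal H$ consist of the polynomials of degree at most $k+1$. For $p\in\mathcal P_k$, the map $\nabla p$ is a *flow of degree $k$*.

We parametrize $p=\sum_\beta\lambda_\beta h_\beta/\deg h_\beta$, so that $\|p\|=|\lambda|$. Degree one gives the full-rank Gaussian family.

Define the closed convex set

$$
\mathcal K=\{p\in\mathcal H:\ L^{-1/2}I\preceq\nabla^2p\preceq\mu^{-1/2}I\ \text{ a.e.}\}.
$$

By the theorems of Brenier (1991) and Caffarelli (2000), there is $\varphi\in\mathcal K$ with $\nabla\varphi(u)\sim\pi$. We call $\varphi$ the Brenier potential.

A polynomial flow need not be invertible. We consider two ways of turning $p$ into an output distribution:

$$
q_p^{\rm proj}=\mathrm{Law}\big(\nabla(\Pi_{\mathcal K}p)(u)\big),\qquad
q_p^{\rm sm}=\mathrm{Law}\big(\nabla p(u)+\sigma\xi\big).
$$

Here $\Pi_{\mathcal K}$ is the metric projection in $\mathcal H$, and $\xi\sim\gamma$ is independent of $u$. Neither output uses further queries. Sampling the smoothed output $q_p^{\rm sm}$ only requires evaluating a polynomial.

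### 2.3 Algorithm Setup

Let $\rho(t)=-\log t$ on $[L^{-1/2},\mu^{-1/2}]$. Extend $\rho$ to $\mathbb R$ by its second-order Taylor polynomials at the two endpoints, so that $\mu\le\rho''\le L$. The objective is

$$
F(p)=\mathbb E\big[\ell(\nabla p(u))+\operatorname{tr}\rho(\nabla^2p(u))\big].
$$

On $\mathcal K$, this is the negative evidence lower bound up to a constant.

**Definition 3 (Reparametrization Gradient).** For $p\in\mathcal P_k$, let $\widehat{\nabla F}(p;u)$ be the gradient with respect to $\lambda$ of the expression inside this expectation, identified with an element of $\mathcal P_k$.

*Degree-$k$ BBVI* starts at $p_0=0$ and, with independent $u_t\sim\gamma$, iterates

$$
p_{t+1}=p_t-\alpha\,\widehat{\nabla F}(p_t;u_t).
$$

An iteration uses one gradient of $\ell$, one $d\times d$ eigendecomposition, and $\mathrm{poly}(d,k)\dim\mathcal P_k$ further operations.

### 2.4 General Analysis of Stochastic Gradient Descent

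First, the distance to $\varphi$ controls the KL error of both outputs.

**Proposition 1.** *Suppose Assumption 1 holds. Let $p\in\mathcal H$ and $\Delta=\|p-\varphi\|^2$.*

1. *$F$ is convex and $L$-smooth, and $\mu\Delta/2\le F(p)-F(\varphi)\le L\Delta/2$. If $p\in\mathcal K$, then $F(p)-F(\varphi)=\mathrm{KL}(\mathrm{Law}(\nabla p(u))\,\|\,\pi)$.*
2. *$\mathrm{KL}(q_p^{\rm proj}\|\pi)\le L\Delta/2$.*
3. *If $p\in\mathcal P_k$, $\eta\in(0,1]$ and $\sigma^2=\eta^3/(kL)$, then $\mathrm{KL}(q_p^{\rm sm}\|\pi)\le 3L\Delta\log(ek/\eta)+2\kappa\eta d$.*

*Proof.* See Appendix B.1.1. ∎

Second, SGD comes close to the best polynomial approximation of $\varphi$. Set

$$
e_k=\min_{p\in\mathcal P_k}\|p-\varphi\|^2,\qquad \Gamma_k=9^k\binom{d+k}{k}.
$$

**Proposition 2.** *Suppose Assumption 1 holds, $k\ge1$ and $\eta\in(0,1]$. If*

$$
\alpha=\frac{\eta}{4\kappa L\Gamma_k},\qquad
T\ge\frac{8\kappa^2\Gamma_k}{\eta}\log\frac{3+2\mu|\bar z|^2/d}{\eta}, \tag{2}
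$$

*then $\mathbb E\|p_T-\varphi\|^2\le 2\kappa e_k+6\eta d/\mu$.*

*Proof.* See Appendix B.1.2. ∎

Since $\Gamma_k=d^k\prod_{j\le k}9(1/j+1/d)$, we have

$$
\Gamma_k\le C\,2^{-k}d^k\qquad\text{for }d\ge36. \tag{3}
$$

## 3 Main Results

### 3.1 General Result

The first result bounds the divergence between the BBVI output and the target itself.

**Theorem 1.** *Suppose Assumption 1 holds, $k\ge1$ and $\eta\in(0,1]$. Degree-$k$ BBVI with the parameters in (2) satisfies*

$$
\mathbb E\,\mathrm{KL}(q_{p_T}^{\rm proj}\|\pi)\le 81\kappa(\kappa-1)^2\frac{d}{k^2}+3\kappa\eta d .
$$

*With $\sigma^2=\eta^3/(kL)$, the smoothed output satisfies the same bound multiplied by $7\log(ek/\eta)$.*

*Proof.* See Appendix B.2.1. ∎

On $\mathcal T_{d,\kappa}$, taking $\eta=1/k^2$ gives error $O_\kappa(d/k^2)$ in $O_\kappa(d^k)$ iterations. This trade-off is optimal.

**Theorem 2.** *For every $\kappa>1$ there is $d_0(\kappa)$ such that, for all $d\ge d_0(\kappa)$ and all integers $1\le k\le d^{3/5}$,*

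$$
c\,\min\{1,(\kappa-1)^2\}\,\frac{d}{k^2}\ \le\ \mathcal R_{\rm loc}(d^k)\ \le\ \mathcal R_1(d^k)\ \le\ C\,\kappa(\kappa-1)^2\,\frac{d}{k^2}.
$$

*Proof.* See Appendix B.2.2. ∎

For $\kappa\le2$, the two bounds agree up to an absolute constant, including their dependence on $\kappa$.

### 3.2 Special Cases with Sharp Dimension Dependence

**A Prescribed Total Error.** Let $T_*(\epsilon)$ be the least $T$ for which the minimax error is at most $\epsilon$, under either kind of query.

**Corollary 1.** *Fix $\kappa>1$. For large $d$ and $d^{-1/6}\le\epsilon\le c_\kappa d$,*

$$
\log T_*(\epsilon)=\Theta_\kappa\big(\sqrt{d/\epsilon}\,\log d\big).
$$

*Proof.* Apply the lower and upper bounds of Theorem 2 with $k$ a small and a large multiple of $\sqrt{d/\epsilon}$, respectively, rounded to an integer. ∎

Thus VI has polynomial query cost for any fixed error per coordinate, and superpolynomial cost whenever $\epsilon=o(d)$. In comparison, Langevin Monte Carlo draws a sample with KL error $\epsilon$ using $\widetilde O(\kappa^2d/\epsilon)$ queries (Vempala and Wibisono, 2019).

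**A Fixed Degree.** Theorem 2 determines the exponent of $d$ up to a constant factor. The next result shows that the exponent $k$ for degree-$k$ BBVI is exact.

**Theorem 3.** *Fix $k\ge1$ and $\varepsilon\in(0,1)$. There are $\kappa\in(1,2]$, $a>0$, and a random target in $\mathcal T_{d,\kappa}$ for each large $d$, such that the following hold as $d\to\infty$. Expectations include the draw of the target.*

1. *The mean-field Gaussian $\gamma$ has $\mathbb E\,\mathrm{KL}(\gamma\|\pi)=(a+o(1))d$.*
2. *Every algorithm with $o(d^k)$ first-order queries has $\mathbb E\,\mathrm{KL}(\widehat q\,\|\pi)\ge(a-o(1))d$.*
3. *Degree-$k$ BBVI with $O_{k,\varepsilon}(d^k)$ iterations has $\mathbb E\,\mathrm{KL}(\widehat q\,\|\pi)\le\varepsilon ad$, with either output.*

*Proof.* See Appendix B.2.3. ∎

## 4 Analysis of the Approximation Error

### 4.1 Overview

By Proposition 2, the upper bound reduces to estimating $e_k$. By (1), each additional square-integrable derivative of $\varphi$ gains a factor $1/k$. Caffarelli's theorem controls two derivatives and gives $e_k=O(d)$. The third-order identity of Kolesnikov (2013) gives $O(d/k)$. The optimal rate needs a fourth derivative.

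The obstacle is that the differentiated Monge–Ampère equation contains terms quadratic in $\nabla^3\varphi$. Bounding them by $|\nabla^3\varphi|^2$ loses powers of $d$, and a perturbative treatment would require $\kappa$ close to one.

### 4.2 Upper Bound on the Fourth Derivatives

**Lemma 1.** *Under Assumption 1,*

$$
\mathbb E|\nabla^4\varphi(u)|^2\le\frac{27(\kappa-1)^2d}{L},
\qquad\text{and}\qquad
e_k\le\frac{81(\kappa-1)^2d}{Lk^2}\quad\text{for all }k\ge1 .
$$

*Proof Sketch.* Let $A=\nabla^2\varphi$. The matrix-valued vector field $A^{-1}\nabla A$ has a bounded weighted divergence, which involves only $A$ and $\nabla^2\ell$. Under a log-concave measure, the squared divergence of a field controls a quadratic expression in its derivative. We apply this fact twice, in the coordinates of $\gamma$ and in those of $\pi$. The results are $L^2$ bounds on

$$
\nabla^4\varphi-Q-Q'\qquad\text{and}\qquad\nabla^4\varphi-Q',
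$$

where $Q$ is quadratic in $\nabla^3\varphi$ and $Q'$ is $Q$ with its indices permuted. Subtracting bounds $Q$, hence $Q'$, hence $\nabla^4\varphi$. The full proof is in Appendix B.3.1. ∎

### 4.3 Unimprovability

Let $d$ be large, $2\le n\le d^{5/8}$ and $m=\lfloor d/n\rfloor$. Split the first $nm$ coordinates of $x$ into blocks $x_1,\dots,x_n\in\mathbb R^m$. Fix a smooth function $\zeta$ with $\zeta(0)=1$ and $\zeta=0$ on $[1/4,\infty)$. For $v\in\mathbb R^m$, let $\theta(v)\in\mathbb R^{m+1}$ be the unit vector in the direction $(v/\sqrt m,\ \zeta(|v|^2/m))$. For $s>0$ and a standard Gaussian tensor $g$, define

$$
\Phi(x)=\theta(x_1)\otimes\cdots\otimes\theta(x_n),\qquad \psi_0(x)=s\langle g,\Phi(x)\rangle .
$$

This is a multipartite spherical spin glass. It has variance $s^2$ at each point and about $m^n$ independent degrees of freedom.

**Lemma 2.** *There is an absolute constant $C_0$ such that, with $M=C_0s\sqrt d/m$, each of the following holds with probability at least $1-e^{-d}$.*

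1. *For a fixed $x$: $\ |\psi_0(y)-\psi_0(x)-\langle\nabla\psi_0(x),y-x\rangle|\le M|y-x|^2$ for all $y$.*
2. *$|\psi_0(0)|\le Md$ and $|\nabla\psi_0(0)|\le M\sqrt d$.*
3. *$\|\nabla^2\psi_0(y)\|_{\rm op}\le\sqrt n\,M$ for all $|y|\le3\sqrt d$.*

*Proof.* See Appendix B.3.2. ∎

Bounded curvature at typical points therefore allows $s^2\asymp d/n^2$. To obtain a valid target, we alter the field elsewhere. For $\delta\le1/2$, a *$\delta$-modification* of $\psi_0$ is a $C^2$ function $\psi$, determined by $g$, with

$$
\|\nabla^2\psi\|_{\rm op}\le\delta,\qquad|\psi|\le d,\qquad
\mathbb E\,\gamma\{|\psi-\psi_0|>d^{-4}\}\le e^{-d/5}.
$$

Write $\pi_\psi\propto e^{-\psi}\gamma$ and $D(\psi)=\mathrm{KL}(\gamma\|\pi_\psi)$. An algorithm cannot improve on $\gamma$ until it has learned a substantial part of $g$.

**Proposition 3.** *Let $d$ be large and $d^{-1/6}\le s\le c_0\sqrt m$, where $c_0$ is a small absolute constant. Let $\psi$ be a $\delta$-modification of $\psi_0$.*

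1. *$\mathbb ED(\psi)\ge s^2/8$. If $s\to\infty$, then $\mathbb ED(\psi)\ge(1-o(1))s^2/2$.*
2. *Let $\widehat q$ be determined by a random observation $\mathsf O$. Put $B=\mathbb E|\mathbb E[g\mid\mathsf O]|^2$ and $b=s\sqrt{B/m^n}+2d^{-4}$. Then*

$$
\mathbb E\,\mathrm{KL}(\widehat q\,\|\pi_\psi)\ge\mathbb ED(\psi)-b^2-\delta\sqrt d\,b .
$$

*Proof.* See Appendix B.3.3. ∎

**Remark 1.** The results have three limitations. We do not determine the dependence on large $\kappa$. We give no efficient implementation of $\Pi_{\mathcal K}$, so the efficiently computable output loses a logarithm of the degree. Finally, the lower bounds do not cover methods that query $\ell$ again for every sample, such as VI combined with MCMC steps.

## 5 Discussion

### 5.1 Related Works

For location-scale families, convexity and smoothness pass from $\ell$ to the expected energy (Domke, 2020). This underlies the BBVI guarantees of Domke et al. (2023) and Kim et al. (2025, 2026), and Proposition 2 follows the same strategy. There are also guarantees for Wasserstein methods over Gaussian, product and radial families (Lambert et al., 2022; Jiang et al., 2025; Ghafourpour et al., 2026). Park et al. (2026) prove a $\kappa^{1-o(1)}$ query lower bound for Gaussian VI. These guarantees concern optimization within a family. Bhatia et al. (2022) study a statistical and computational trade-off for low-rank Gaussian approximations.

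Polynomial transport maps for Bayesian inference go back to El Moselhy and Marzouk (2012), and S. Kim et al. (2013) used the convexity of this problem for log-concave posteriors. Lemma 1 builds on computations of Calabi (1958) and Kolesnikov (2013). Its closest predecessor is the work of Klartag and Kolesnikov (2017), who obtain dimension-free third-order estimates under assumptions on the third derivatives of the potentials. Lemma 1 bounds a fourth derivative using only Assumption 1.

The exponent in Corollary 1 has recently appeared for learning from data. *Learning a Distribution Can Be Exponentially Easier Than Learning Its Score* (2026) fits a sampler with inclusive KL error $\epsilon$ from independent observations, with a sample bound whose leading exponent is $O(\sqrt{d/\epsilon}\,\log(1+\sqrt{\epsilon d}))$. Our upper bound concerns the exclusive KL and the BBVI iteration. Our lower bounds allow adaptive, exact derivative queries, to which sample lower bounds do not apply. The thresholds in Theorem 3 resemble the polynomial staircase of kernel regression (Ghorbani et al., 2021). For sampling with $\kappa=2$ and constant total variation error, $d^{o(1)}$ queries are now known to suffice (OpenAI, 2026).

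### 5.2 Conclusions

For well-conditioned targets, $d^k$ queries buy a KL error of order $1/k^2$ per coordinate, and plain SGD on polynomial flows makes optimal use of them. A better worst-case trade-off requires either more structure in the target or queries at sampling time. It remains open to find the optimal dependence on large $\kappa$, and to remove the logarithm for the smoothed output.

## References

- D. Azagra, E. Le Gruyer, C. Mudarra (2018). Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*
- D. Bakry, I. Gentil, M. Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.
- K. Bhatia, N. L. Kuang, Y.-A. Ma, Y. Wang (2022). Statistical and computational trade-offs in variational inference. arXiv:2207.11208.
- S. Boucheron, G. Lugosi, P. Massart (2013). *Concentration Inequalities.* Oxford.
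- Y. Brenier (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*
- L. Caffarelli (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*
- E. Calabi (1958). Improper affine hyperspheres of convex type and a generalization of a theorem by K. Jörgens. *Michigan Math. J.*
- D. Cordero-Erausquin, A. Figalli (2019). Regularity of monotone transport maps between unbounded domains. *Discrete Contin. Dyn. Syst.*
- J. Domke (2020). Provable smoothness guarantees for black-box variational inference. *ICML.*
- J. Domke, R. Gower, G. Garrigos (2023). Provable convergence guarantees for black-box variational inference. *NeurIPS.*
- T. El Moselhy, Y. Marzouk (2012). Bayesian inference with optimal maps. *J. Comput. Phys.*
- L. Ghafourpour, S. Chewi, A. Figalli, A.-A. Pooladian (2026). Variational inference via radial transport. arXiv:2602.17525.
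- B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.*
- D. Guo, S. Shamai, S. Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory.*
- B. Hassibi, B. Hochwald (2003). How much training is needed in multiple-antenna wireless links? *IEEE Trans. Inf. Theory.*
- Y. Jiang, S. Chewi, A.-A. Pooladian (2025). Algorithms for mean-field variational inference via polyhedral optimization in the Wasserstein space. *Found. Comput. Math.*
- M. Jordan, Z. Ghahramani, T. Jaakkola, L. Saul (1999). An introduction to variational methods for graphical models. *Mach. Learn.*
- K. Kim, Y.-A. Ma, T. Campbell, J. R. Gardner (2025). Nearly dimension-independent convergence of mean-field black-box variational inference. *NeurIPS.* arXiv:2505.21721.
- K. Kim, Q. Fu, Y.-A. Ma, J. R. Gardner, T. Campbell (2026). Stochastic gradient variational inference with Price's gradient estimator from Bures–Wasserstein to parameter space. arXiv:2602.18718.
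- S. Kim, R. Ma, D. Mesa, T. Coleman (2013). Efficient Bayesian inference methods via convex optimization and optimal transport. *ISIT.*
- B. Klartag, A. Kolesnikov (2017). Remarks on curvature in the transportation metric. arXiv:1604.04165.
- A. Kolesnikov (2013). On Sobolev regularity of mass transport and transportation inequalities. arXiv:1007.1103.
- M. Lambert, S. Chewi, F. Bach, S. Bonnabel, P. Rigollet (2022). Variational inference via Wasserstein gradient flows. *NeurIPS.*
- *Learning a Distribution Can Be Exponentially Easier Than Learning Its Score* (2026). arXiv:2612.27425.
- OpenAI (2026). Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math.
- J. R. Park, U. Jang, Y. Chen (2026). Acceleration and its limits in Gaussian variational inference. arXiv:2610.21020.
- R. Ranganath, S. Gerrish, D. Blei (2014). Black box variational inference. *AISTATS.*
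- D. Rezende, S. Mohamed (2015). Variational inference with normalizing flows. *ICML.*
- M. Titsias, M. Lázaro-Gredilla (2014). Doubly stochastic variational Bayes for non-conjugate inference. *ICML.*
- S. Vempala, A. Wibisono (2019). Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. *NeurIPS.*
- C. Villani (2009). *Optimal Transport: Old and New.* Springer.

## A Auxiliary Lemmas

We use the following standard facts. See Bakry et al. (2014) for (F2) and (F3), and Boucheron et al. (2013) for (F5) and (F6).

- **(F1) Regularity and stability.** If $\ell$ is smooth, so is $\varphi$ (Cordero-Erausquin and Figalli, 2019). If targets converge weakly and in second moment, their Brenier maps converge in $L^2(\gamma)$ (a consequence of Villani, 2009, Corollary 5.23).
- **(F2) Hypercontractivity.** A vector-valued polynomial $f$ of degree at most $k$ satisfies $(\mathbb E|f(u)|^4)^{1/2}\le3^k\,\mathbb E|f(u)|^2$.
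- **(F3) Log-Sobolev inequality.** If $\nu$ is $\mu$-strongly log-concave, then $\mathrm{KL}(q\|\nu)\le\frac1{2\mu}\mathbb E_q|\nabla\log(q/\nu)|^2$.
- **(F4) I-MMSE formula** (Guo et al., 2005). If $\mathbb E|x|^2<\infty$ and $y_t=tx+B_t$ for an independent Brownian motion $B$, then $I(x;y_t)=\frac12\int_0^t\mathbb E|x-\mathbb E[x\mid y_r]|^2\,dr$.
- **(F5) Gaussian bounds.** Let $g$ be standard Gaussian. A $\Lambda$-Lipschitz function of $g$ deviates from its mean by more than $\Lambda t$ with probability at most $2e^{-t^2/2}$. If $\Xi$ is $\Lambda$-Lipschitz on a subset of a radius-$r$ ball in $\mathbb R^N$ and vanishes somewhere, then $\mathbb E\sup|\langle g,\Xi\rangle|\le2\Lambda r\sqrt N$ (Sudakov–Fernique). In dimension $m$, each of the events $|g|^2\le m/4$ and $|g|^2\ge4m$ has probability at most $e^{-m/4}$.
- **(F6) Gaussian maximal inequality.** If $g$ is centered Gaussian with covariance $\preceq I$ and $\mathsf O$ takes at most $N$ values, then $\mathbb E|\mathbb E[g\mid\mathsf O]|^2\le2\log N$.

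The next lemma uses the extension formula of Azagra et al. (2018).

**Lemma 3.** *Let $f\in C^1(\mathbb R^d)$. Let $\mathcal G\neq\emptyset$ be a set of points $x$ at which $|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le M|y-x|^2$ for all $y$. Then some $\widetilde f$ with $2M$-Lipschitz gradient has the same value and gradient as $f$ on $\mathcal G$.*

*Proof.* Let $l_x$ be the tangent affine function of $f$ at $x$, and put

$$
U(y)=M|y|^2+\inf_{x\in\mathcal G}\{l_x(y)+M|y-x|^2\}\ \ge\ M|y|^2+f(y).
$$

For $x\in\mathcal G$, the affine function $l_x(y)-M|y-x|^2+M|y|^2$ lies below $U$ and touches it at $x$. It therefore also touches the convex envelope $\check U$ from below at $x$.

Since $U-2M|\cdot|^2$ is concave, $U(y+v)+U(y-v)-2U(y)\le4M|v|^2$. Translating convex combinations by $\pm v$ shows that $\check U$ satisfies the same inequality. Hence the second differences of $\widetilde f=\check U-M|\cdot|^2$ are at most $2M|v|^2$ in absolute value, so its gradient is $2M$-Lipschitz. The touching property gives agreement on $\mathcal G$. ∎

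An exact query could encode arbitrarily much information. A small perturbation prevents this.

**Lemma 4.** *Let $d$ be large, and let $\mathcal F$ be the set of functions with $1$-Lipschitz gradient supported in $\{\sqrt d/4\le|x|\le3\sqrt d\}$. There is a map $f\mapsto f^\sharp$ from $\mathcal F$ to $C_c^\infty(\mathbb R^d)$ such that:*

1. *$|f^\sharp-f|\le d^{-4}$, $\ \|\nabla^2f^\sharp\|_{\rm op}\le\mathrm{Lip}(\nabla f)+1/d$, and $f^\sharp=0$ near the origin.*
2. *At each point, the functions $f^\sharp$ have at most $\exp(d^4)$ distinct germs.*

*Proof.* Convolve $f$ with a product of smooth probability densities supported in $[-d^{-6},d^{-6}]$. The result $f_1$ satisfies $|f_1-f|\le3d^{-5}$ and $\|\nabla^2f_1\|_{\rm op}\le\mathrm{Lip}(\nabla f)$. Its partial derivatives up to order three are bounded by $d^{O(1)}$.

Choose a smooth $w:\mathbb R\to[0,1]$, compactly supported in $(0,1)$ and equal to one on $[\frac1{2d+2},1-\frac1{2d+2}]$, with $|w^{(j)}|\le(Cd)^j$ for $j\le2$. For a mesh size $h\le1$, let $w_v(x)=\prod_iw(x_i/h-v_i)$, where $v$ ranges over the $d+1$ lattices

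$$
\mathbb Z^d+\tfrac{j}{d+1}(1,\dots,1),\qquad j=0,\dots,d.
$$

Each point has a neighborhood meeting at most one support from each lattice. Each coordinate $x_i/h$ is at distance less than $\frac1{2d+2}$ from $\mathbb Z+\frac j{d+1}$ for at most one $j$. Since there are only $d$ coordinates, some $w_v(x)$ equals one. Thus $\omega_v=w_v/\sum_{v'}w_{v'}$ is a smooth partition of unity. Its partial derivatives of order $j\le2$ are bounded by $d^{O(1)}h^{-j}$.

Let $P_v$ be the second-order Taylor polynomial of $f_1$ at $hv$, with coefficients rounded toward zero to multiples of $h^3$. Set $f^\sharp=\sum_v\omega_vP_v$. On the support of $\omega_v$, the partial derivatives of $P_v-f_1$ of order $j\le2$ are bounded by $d^{O(1)}h^{3-j}$. Hence $f^\sharp-f_1=\sum_v\omega_v(P_v-f_1)$ has $C^2$ norm at most $d^{O(1)}h$. Taking $h=d^{-C}$ proves item 1.

A germ is determined by at most $d+1$ polynomials. Each has $O(d^2)$ coefficients with $d^{O(1)}$ possible values. This gives $\exp(O(d^3\log d))\le\exp(d^4)$ germs. ∎

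## B Proofs

### B.1 Proofs of Results in Section 2

Write $Jp=(\nabla p,\nabla^2p)$ and $\Psi(z,A)=\ell(z)+\operatorname{tr}\rho(A)$. Then $F(p)=\mathbb E\Psi(Jp)$ and $\|p\|^2=\mathbb E|Jp|^2$. The trace of a convex function of a symmetric matrix is convex. Applying this to $\rho(t)-\mu t^2/2$ and $Lt^2/2-\rho(t)$ shows that $\Psi$, and hence $F$, is $\mu$-strongly convex and $L$-smooth.

#### B.1.1 Proof of Proposition 1

**Items 1 and 2.** For $w\in C_c^\infty$, the field $v=\nabla w\circ(\nabla\varphi)^{-1}$ is Lipschitz and compactly supported. Integration by parts gives

$$
DF(\varphi)[w]=\mathbb E\big[\langle\nabla\ell(\nabla\varphi),\nabla w\rangle-\operatorname{tr}((\nabla^2\varphi)^{-1}\nabla^2w)\big]=\mathbb E_\pi[\langle\nabla\ell,v\rangle-\operatorname{div}v]=0 .
$$

By density, $DF(\varphi)=0$, and the two quadratic bounds follow.

For $p\in\mathcal K$, the map $\nabla p$ is bi-Lipschitz, so $\mathbb H(\nabla p(u))=\mathbb H(\gamma)+\mathbb E\log\det\nabla^2p$. Taking $p=\varphi$ identifies the normalizing constant of $\pi$. Thus, for a random vector $z$,

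$$
\mathrm{KL}(\mathrm{Law}(z)\|\pi)=\mathbb E\ell(z)-\mathbb H(z)+\mathbb H(\gamma)-F(\varphi). \tag{4}
$$

This completes item 1. Item 2 follows because $\Pi_{\mathcal K}$ is nonexpansive and fixes $\varphi$.

**Item 3.** Let $z=\nabla p(u)+\sigma\xi$. Let $y_t=tu+B_t$, with $B$ an independent Brownian motion. Given $y_t$, the vector $u$ is Gaussian with covariance $I/(1+t)$. Set $\tau^2=\eta^2/k$ and $y=y_{\tau^{-2}-1}$, so that $\sigma^2=\tau^2\eta/L$. We bound both terms of $\mathbb H(z)=I(z;y)+\mathbb H(z\mid y)$ from below.

*The first term.* Put $e=\nabla p-\nabla\varphi$. Estimate $u$ from $(z,y_t)$ by $(\nabla\varphi)^{-1}(z-\mathbb E[e(u)\mid y_t])$. The inverse map is $\sqrt L$-Lipschitz. By the Gaussian Poincaré inequality given $y_t$, the mean squared error is at most $L(\Delta/(1+t)+\sigma^2d)$. Applying (F4) conditionally on $z$ gives

$$
I(u;y\mid z)\le L\Delta\log(1/\tau)+\eta d/2 .
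$$

Since $y$ and $z$ are independent given $u$,

$$
I(z;y)=I(u;y)-I(u;y\mid z)\ge(d-L\Delta)\log(1/\tau)-\eta d/2. \tag{5}
$$

*The second term.* Given $y$, write $u=\mathbb E[u\mid y]+\tau w$ with $w\sim\gamma$. The Hermite expansion in $w$ gives

$$
z=\mathbb E[z\mid y]+\tau\widehat Aw+r+\sigma\xi,\qquad\widehat A=\mathbb E[\nabla^2p(u)\mid y],
$$

where $r$ is conditionally centered and uncorrelated with $w$. By (1), first in $w$ and then in $u$,

$$
\mathbb E|r|^2\le\tfrac12\tau^4\,\mathbb E|\nabla^3p|^2\le\tfrac12k\tau^4\,\mathbb E|\nabla^2p|^2\le k\tau^4(\Delta+d/\mu).
$$

Let $\Sigma=\sigma^2I+\operatorname{Cov}(r\mid y)$. We use the worst-case noise argument (Hassibi and Hochwald, 2003). Given $y$, the best linear estimate of $w$ from $z$ has error covariance $(I+\tau^2\widehat A\Sigma^{-1}\widehat A)^{-1}$. Gaussians maximize entropy for a given covariance, so

$$
I(w;z\mid y)\ge\tfrac12\mathbb E\big[\log\det(\tau^2\widehat A^2+\Sigma)-\log\det\Sigma\big].
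$$

Now use $\mathbb H(z\mid y)=I(w;z\mid y)+\mathbb H(\sigma\xi)$, $\Sigma\succeq\sigma^2I$, and $\mathbb E\log\det(\Sigma/\sigma^2)\le\mathbb E|r|^2/\sigma^2$. They yield

$$
\mathbb H(z\mid y)\ge\mathbb H(\gamma)+d\log\tau+\tfrac12\mathbb E\log\det\big(\widehat A^2+\tfrac\eta LI\big)-\tfrac\eta2(L\Delta+\kappa d). \tag{6}
$$

*Comparison with $\rho$.* For every real $a$,

$$
-\tfrac12\log(a^2+\eta/L)\le\rho(a)+\big(\tfrac12+2\log\tfrac1\eta\big)L\,(L^{-1/2}-a)_+^2. \tag{7}
$$

For $a\ge L^{-1/2}$, this holds because $-\log a\le\rho(a)$. Otherwise let $x=\sqrt La<1$, so that $\rho(a)=\frac12\log L+(1-x)+\frac12(1-x)^2$. If $x\ge1/2$, use $-\log x\le(1-x)+(1-x)^2$. If $x<1/2$, use $-\frac12\log(x^2+\eta)\le2(1-x)^2\log(1/\eta)$.

Sum (7) over the eigenvalues $a_i$ of $\widehat A$. Since $\mathbb E[\nabla^2\varphi\mid y]\succeq L^{-1/2}I$,

$$
\mathbb E\sum_i(L^{-1/2}-a_i)_+^2\le\mathbb E\big|\widehat A-\mathbb E[\nabla^2\varphi\mid y]\big|^2\le\Delta .
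$$

Jensen's inequality gives $\mathbb E\operatorname{tr}\rho(\widehat A)\le\mathbb E\operatorname{tr}\rho(\nabla^2p)$. Smoothness gives $\mathbb E\ell(z)\le\mathbb E\ell(\nabla p)+\eta d/2$. Combining these with (4)–(6),

$$
\mathrm{KL}(q_p^{\rm sm}\|\pi)\le F(p)-F(\varphi)+L\Delta\big(1+3\log\tfrac1\eta+\tfrac12\log k\big)+\tfrac32\kappa\eta d .
$$

The claim follows from $F(p)-F(\varphi)\le L\Delta/2$. ∎

#### B.1.2 Proof of Proposition 2

Let $K=\sum_{\deg h_\beta\le k}h_\beta^2$. For $w\in\mathcal P_k$, every coordinate of $Jw$ has degree at most $k$, so Cauchy–Schwarz gives $|Jw(u)|^2\le K(u)\|w\|^2$. Since $\langle\widehat{\nabla F}(p;u),w\rangle=\langle\nabla\Psi(Jp(u)),Jw(u)\rangle$,

$$
\|\widehat{\nabla F}(p;u)\|^2\le K(u)|\nabla\Psi(Jp(u))|^2\le L^2K(u)|Jp(u)-J_*|^2,
$$

where $J_*=(\bar z,2\mu^{-1/2}I)$ minimizes $\Psi$.

By (F2), $\|K\|_\gamma\le3^k\binom{d+k}k$. Also $\mu\,\mathbb E_\pi|z-\bar z|^2\le\mathbb E_\pi\langle\nabla\ell,z-\bar z\rangle=d$, so $\mathbb E|J\varphi-J_*|^2\le5d/\mu$. Cauchy–Schwarz and (F2) now give

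$$
\mathbb E\|\widehat{\nabla F}(p;u)\|^2\le L^2\Gamma_k\,\mathbb E|Jp-J_*|^2\le2L^2\Gamma_k\big(\|p-\varphi\|^2+5d/\mu\big).
$$

Let $p^\circ$ be the orthogonal projection of $\varphi$ onto $\mathcal P_k$. Orthogonality, convexity and Proposition 1 imply

$$
\mathbb E\langle\widehat{\nabla F}(p;u),p-\varphi\rangle=DF(p)[p-p^\circ]\ge F(p)-F(p^\circ)\ge\tfrac\mu2\|p-\varphi\|^2-\tfrac L2e_k .
$$

Put $r_t=\mathbb E\|p_t-\varphi\|^2$. Since $2\alpha L^2\Gamma_k=\eta\mu/2$, expanding the square gives

$$
r_{t+1}\le(1-\alpha\mu/2)r_t+\alpha Le_k+\tfrac52\alpha\eta d .
$$

Hence $r_T\le e^{-\alpha\mu T/2}r_0+2\kappa e_k+5\eta d/\mu$. Finally, $r_0=\|\varphi\|^2\le2|\bar z|^2+3d/\mu$, so (2) makes the first term at most $\eta d/\mu$. ∎

### B.2 Proofs of Results in Section 3

For the lower bounds, let $\delta=\min\{1/2,1-\kappa^{-1/2}\}$, which is of order $\min\{1,\kappa-1\}$. If a $\delta$-modification $\psi$ vanishes near the origin, then $|x|^2/2+\psi$ belongs to $\mathcal T_{d,\kappa}$.

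Fix a cutoff $\chi(x)=\chi_0(|x|/\sqrt d)$, where $\chi_0:\mathbb R\to[0,1]$ is smooth, supported in $[1/4,3]$, and equal to one on $[1/2,2]$. Then $\gamma\{\chi\ne1\}\le2e^{-d/4}$. Suppose $|f(0)|\le M'd$, $|\nabla f(0)|\le M'\sqrt d$, and $\nabla f$ is $M'$-Lipschitz on the ball of radius $3\sqrt d$. The product rule gives

$$
|\chi f|\le CM'd,\qquad\mathrm{Lip}(\nabla(\chi f))\le CM'. \tag{8}
$$

#### B.2.1 Proof of Theorem 1

Proposition 2 and Lemma 1 give

$$
\tfrac L2\,\mathbb E\|p_T-\varphi\|^2\le81\kappa(\kappa-1)^2d/k^2+3\kappa\eta d.
$$

Apply items 2 and 3 of Proposition 1. ∎

#### B.2.2 Proof of Theorem 2

**Upper bound.** For $k\ge2$, apply Theorem 1 with degree $k-1$ and $\eta=\min\{1,(\kappa-1)^2\}/k^2$. By (2) and (3), this needs at most $C_\kappa d^{k-1}\le d^k$ iterations. For $k=1$, return $\gamma$. Since $|\nabla\ell(u)-u|\le(L-1)|u|$, (F3) gives $\mathrm{KL}(\gamma\|\pi)\le(L-1)^2d/(2\mu)\le\kappa(\kappa-1)^2d$.

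**Lower bound.** Take $n=3k+36$ and $s=c_1\delta m/\sqrt d$, with $c_1$ a small absolute constant. Then $M=C_0c_1\delta$. For large $d$ we have $n\le d^{5/8}$, $m\ge d^{1/3}$ and $d^{-1/6}\le s\le c_0\sqrt m$.

Let $\mathcal G$ be the set of points $x$ satisfying item 1 of Lemma 2. Let $\Omega$ be the event that $0\in\mathcal G$ and item 2 holds. On $\Omega$, let $\widetilde\psi_0$ be the extension from Lemma 3, and define

$$
\psi=(\chi\widetilde\psi_0)^\sharp .
$$

Outside $\Omega$, set $\psi=0$. For small $c_1$ and large $d$, (8) and Lemma 4 give $\|\nabla^2\psi\|_{\rm op}\le\delta$ and $|\psi|\le d$.

On $\Omega$, we have $|\psi-\psi_0|\le d^{-4}$ throughout $\mathcal G\cap\{\chi=1\}$. Lemma 2 gives $\mathbb P(\Omega^c)\le2e^{-d}$ and, by Fubini's theorem, $\mathbb E\gamma(\mathcal G^c)\le e^{-d}$. Thus $\psi$ is a $\delta$-modification that vanishes near the origin.

Fix the seed of an algorithm making $d^k$ local queries. By Lemma 4, its transcript takes at most $\exp(d^{k+4})$ values. By (F6), $B\le2d^{k+4}$. Since $m^n\ge d^{k+12}$ and $s\le\sqrt d$, we get $b=O(d^{-7/2})$. Proposition 3 gives

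$$
\mathbb E\,\mathrm{KL}(\widehat q\,\|\pi_\psi)\ge s^2/8-O(d^{-3})\ge c\,\delta^2d/k^2 .
$$

Average over the seed. The worst-case error is at least this average. ∎

#### B.2.3 Proof of Theorem 3

Take $n=k+1$, $s=c_1\delta n^{-3/2}\sqrt d$ and $a=s^2/(2d)$. Let $\Omega$ be the event that items 2 and 3 of Lemma 2 hold, and set $\psi=\mathbf 1_\Omega\,\chi\psi_0$. For small $c_1$, (8) with $M'=\sqrt nM$ shows that $\psi$ is a $\delta$-modification. It vanishes near the origin, and Proposition 3 applies.

**Item 1.** The lower bound is item 1 of Proposition 3. For the upper bound, Jensen's inequality gives $\mathbb E\log\int e^{-\psi}d\gamma\le\log(1+e^{s^2/2})$. The symmetry $g\mapsto-g$ gives $\mathbb E\int\psi\,d\gamma=0$. Hence $\mathbb ED(\psi)\le s^2/2+1$.

**Item 2.** Fix the seed and run the algorithm on $|x|^2/2+\chi\psi_0$, extending its rules arbitrarily to targets outside the class. Each query reveals $d+1$ linear functionals of $g$, chosen from the earlier answers. By induction, the conditional law of $g$ given the transcript is $\mathcal N(Pg,I-P)$, where $P$ projects onto the span of these functionals. Comparing second moments gives $\mathbb E|Pg|^2=\mathbb E\operatorname{rank}P\le T(d+1)$.

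Let $\mathsf O$ consist of this transcript and $\mathbf 1_\Omega$. It determines the output on the actual target. Applying (F6) conditionally to the extra bit gives $B\le T(d+1)+2\log2$. If $T=o(d^k)$, then $B=o(m^n)$ and $b=o(\sqrt d)$. Proposition 3 proves the claim.

**Item 3.** Let $p^\gamma=(|u|^2-d)/2\in\mathcal K$. By Proposition 1, $F(p^\gamma)-F(\varphi)=D(\psi)$. Gaussian integration by parts gives $DF(p^\gamma)[w]=\mathbb E\langle\nabla\psi,\nabla w\rangle$. Take $w=-\psi_{[n]}/(nL)\in\mathcal P_k$. By Proposition 1 and smoothness,

$$
\tfrac\mu2e_k\le F(p^\gamma+w)-F(\varphi)\le D(\psi)-\|\psi_{[n]}\|_\gamma^2/(2L).
$$

The Hermite coefficient of $\psi_0$ at $x_{1,i_1}\cdots x_{n,i_n}$ is $s\,t_m^n\,g_{i_1\dots i_n}$, where $t_m=\mathbb E[\theta(v)_1v_1]=(1-o(1))/\sqrt m$ for $v\sim\mathcal N(0,I_m)$. There are $m^n$ such coefficients. Together with (12) below, this gives $\mathbb E\|\psi_{[n]}\|_\gamma^2\ge(1-o(1))s^2$. For $\kappa\le2$ and large $d$, therefore,

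$$
\mathbb Ee_k\le\tfrac2\mu\big(1-\tfrac1L+o(1)\big)ad\le C(\kappa-1)ad .
$$

Take $\eta=(\kappa-1)a$. By Propositions 1 and 2, after $O_{k,\kappa}(d^k)$ iterations either output has expected error at most $C(\kappa-1)\log(ek/\eta)\,ad$. Since $\eta\asymp_k(\kappa-1)^3$, this is at most $\varepsilon ad$ when $\kappa$ is close enough to one. ∎

### B.3 Proofs of Results in Section 4

#### B.3.1 Proof of Lemma 1

Assume first that $\ell$, and hence $\varphi$, is smooth. Repeated indices are summed, and subscripts on functions denote partial derivatives. Put $A=\nabla^2\varphi$, $A_a=\partial_aA$ and $(A^{ab})=A^{-1}$. Derivatives of $\ell$ are evaluated at $z=\nabla\varphi(x)$, and $H=\nabla^2\ell(z)$. For a tensor with lower indices, $|\cdot|_A$ is the norm obtained by contracting each index with $A^{-1}$. This norm is invariant under permutations of the indices.

**Step 1: The differentiated equation.** The change-of-variables formula reads $\log\det A=\ell(\nabla\varphi)-|x|^2/2+\text{const}$. Differentiating once gives $A^{ij}\varphi_{ija}=\ell_i\varphi_{ia}-x_a$. Differentiating again gives

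$$
\mathcal LA=G+R, \tag{9}
$$

where

$$
\mathcal Lf=A^{ij}f_{ij}-\ell_if_i,\qquad G_{ab}=\operatorname{tr}(A^{-1}A_aA^{-1}A_b),\qquad R=AHA-I .
$$

For $\nu\propto e^{-V}$, write $\operatorname{div}_\nu v=\operatorname{div}v-\langle\nabla V,v\rangle$. The first differentiated equation implies $\partial_iA^{ij}=-\ell_j+x_iA^{ij}$. Also $\partial/\partial z_a=A^{ab}\partial_b$. Therefore

$$
\mathcal Lf=\operatorname{div}_\gamma(A^{-1}\nabla_xf)=\operatorname{div}_\pi(\nabla_xf), \tag{10}
$$

where the first divergence is taken in $x$ and the second in $z$.

**Step 2: Third derivatives and the size of $R$.** We first recover Kolesnikov's identity. In this proof, $\chi$ runs through smooth compactly supported cutoffs increasing to one, with $\sup|\nabla\chi|\to0$. By (9) and (10),

$$
\int\chi^2\operatorname{tr}(G+R)\,d\gamma=-2\int\chi\,\chi_iA^{ij}\,\partial_j\operatorname{tr}A\,d\gamma .
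$$

We have $\operatorname{tr}G\ge\mu|\nabla^3\varphi|^2$, and $R$ is bounded. Young's inequality therefore shows that $\nabla^3\varphi\in L^2(\gamma)$. The right side then tends to zero, which gives $\mathbb E\operatorname{tr}(AHA)\le d$. Consequently,

$$
\mathbb E|R|_A^2=\mathbb E\big[\operatorname{tr}(AHAH)-2\operatorname{tr}H+\operatorname{tr}A^{-2}\big]\le2(L-\mu)d .
$$

The spectral bounds on $A$ and $H$ also give $|R|_A^2=|A^{1/2}HA^{1/2}-A^{-1}|^2\le(L-\mu)^2d/\mu$. Use the first bound for $\kappa\ge3$ and the second for $\kappa\le3$:

$$
\mathbb E|R|_A^2\le3\mu(\kappa-1)^2d/\kappa. \tag{11}
$$

**Step 3: One field in two coordinate systems.** Define the matrix-valued fields $Y_b=A^{-1}A_b$ and $X^b=A^{bj}Y_j$. The symmetry of $\nabla^3\varphi$ gives $A^{bj}A_jA^{-1}A_b=G$. By (9), (10) and the product rule,

$$
\operatorname{div}_\gamma X=\operatorname{div}_\pi Y=A^{-1}(\mathcal LA-G)=A^{-1}R .
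$$

Let $Q_{abcd}=\varphi_{abi}A^{ij}\varphi_{jcd}$, and define

$$
W_{abcd}=\varphi_{abcd}-Q_{abcd}-Q_{acbd},\qquad W'_{abcd}=\varphi_{abcd}-Q_{acbd}.
$$

Differentiating the $(p,q)$ entries of the two fields gives

$$
\frac{\partial(X^b)_{pq}}{\partial x_a}=A^{bj}A^{pr}W_{ajrq},\qquad
\frac{\partial(Y_b)_{pq}}{\partial z_a}=A^{ai}A^{pr}W'_{ibrq}.
$$

Both $W$ and $W'$ are invariant under $(a,b,c,d)\mapsto(b,a,d,c)$. It follows that

$$
\operatorname{tr}\Big(\frac{\partial X^b}{\partial x_a}\frac{\partial X^a}{\partial x_b}\Big)=|W|_A^2,\qquad
\operatorname{tr}\Big(\frac{\partial Y_b}{\partial z_a}\frac{\partial Y_a}{\partial z_b}\Big)=|W'|_A^2 .
$$

**Step 4: Integration by parts.** For smooth compactly supported vector fields $v,w$, two integrations by parts give

$$
\int\operatorname{div}_\nu v\ \operatorname{div}_\nu w\,d\nu=\int\big(\partial_av^b\,\partial_bw^a+V_{ab}v^aw^b\big)\,d\nu .
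$$

Apply this under $\gamma$ to the $(p,q)$ and $(q,p)$ entries of $\chi X$, and sum over $p,q$. Each $X^a$ is $A^{-1}$ times a symmetric matrix, so $(\operatorname{tr}X^aX^b)_{ab}$ is a Gram matrix. The term containing $V_{ab}$ is therefore nonnegative.

The cutoff replaces $W$ by $\chi W+E$ and $R$ by $\chi R+E'$, where $E=\nabla\chi\otimes\nabla^3\varphi$ and $E'=\chi_aA^{ab}A_b$. By Cauchy–Schwarz,

$$
\mathbb E\big(\chi|W|_A-|E|_A\big)^2-2\,\mathbb E|E|_A^2\le\mathbb E|\chi R+E'|_A^2 .
$$

By Step 2, $E$ and $E'$ tend to zero in $L^2(\gamma)$. Fatou's lemma gives $\mathbb E|W|_A^2\le\mathbb E|R|_A^2$. Since $\ell$ is convex, the same argument applies to $\chi Y$ under $\pi$, and gives $\mathbb E|W'|_A^2\le\mathbb E|R|_A^2$.

**Step 5: Conclusion.** We have $Q=W'-W$ and $\varphi_{abcd}=W'_{abcd}+Q_{acbd}$. The triangle inequality gives $\mathbb E|\nabla^4\varphi|_A^2\le9\,\mathbb E|R|_A^2$. Since $|\nabla^4\varphi|^2\le\mu^{-2}|\nabla^4\varphi|_A^2$, (11) proves the first claim for smooth $\ell$.

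In general, mollify $\ell$, which preserves Assumption 1. By (F1), the Hermite coefficients of the Brenier potentials converge. Fatou's lemma in (1) preserves the bound.

For $k\ge2$, (1) gives

$$
e_k=\sum_{j\ge k+2}j^2\|\varphi_{[j]}\|_\gamma^2\le\frac{k+2}{(k+1)k(k-1)}\,\mathbb E|\nabla^4\varphi|^2\le\frac3{k^2}\,\mathbb E|\nabla^4\varphi|^2 .
$$

For $k=1$, it gives $e_1\le\frac32\mathbb E|A-\mathbb EA|^2\le\frac32(\sqrt\kappa-1)^2d/L$. Both imply the second claim. ∎

#### B.3.2 Proof of Lemma 2

We first show that

$$
|D^j\Phi(x)[v,\dots,v]|\le C(|v|/\sqrt m)^j\qquad\text{for }j\le3 .
$$

For $\theta$, this bound follows from smoothness and degree-zero homogeneity outside a ball. By rotational symmetry it can be checked in a plane, so its constant does not depend on $m$.

Now differentiate the tensor product, and put $a_i=|v_i|/\sqrt m$. Since $|\theta|=1$, its first derivative is orthogonal to it. Terms that place first derivatives on different sets of blocks are therefore orthogonal. Those of order $j$ have total norm at most $C(\sum a_i^2)^{j/2}$. The remaining terms contribute at most $C\sum a_i^2$ when $j=2$, and at most $C\sum a_i^3+C(\sum a_i^2)^{3/2}$ when $j=3$. This proves the bound, and polarization extends it to distinct directions.

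The map $(y/\sqrt m,v)\mapsto mD^2\Phi(y)[v,v]$ is thus $C$-Lipschitz for $|v|\le1$. By (F5), for every $r\ge1$,

$$
\mathbb E\sup_{|y-x|\le r\sqrt m}\|\nabla^2\psi_0(y)\|_{\rm op}\le Crs\sqrt d/m .
$$

This supremum is a $Cs/m$-Lipschitz function of $g$. Concentration with $x=0$ and $r=3\sqrt{d/m}$ proves item 3.

For item 1, let $\mathcal E(y)$ be the Taylor remainder of $\psi_0$ at $x$. The case $r=1$ bounds the expected supremum of $|\mathcal E(y)|/|y-x|^2$ over $|y-x|\le\sqrt m$. The Taylor remainder of $\Phi$ is $C/\sqrt m$-Lipschitz in $y$, so (F5) also gives

$$
\mathbb E\sup_{|y-x|\le2^j\sqrt m}|\mathcal E(y)|\le C2^js\sqrt d .
$$

Divide by $4^{j-1}m$ and sum over the dyadic shells $j\ge1$. This shows $\mathbb E\sup_{y\ne x}|\mathcal E(y)|/|y-x|^2\le Cs\sqrt d/m$. This supremum is also $Cs/m$-Lipschitz in $g$, so concentration proves item 1.

Finally, (F5) gives $|\psi_0(0)|\le Cs\sqrt d$ and $|\nabla\psi_0(0)|\le Cs\sqrt{d/m}$ with probability at least $1-e^{-d}$. This proves item 2. ∎

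#### B.3.3 Proof of Proposition 3

Write $Z(f)=\int e^{-f}d\gamma$, so that $D(f)=\log Z(f)+\int f\,d\gamma\ge0$. Let $\mathcal B=\{|\psi-\psi_0|>d^{-4}\}$. Cauchy–Schwarz on $\mathcal B$ gives

$$
\mathbb E\|\psi-\psi_0\|_\gamma^2\le d^{-8}+Cd^2e^{-d/10}\le2d^{-8}. \tag{12}
$$

For $v\sim\mathcal N(0,I_m)$, we have $\theta(v)=(v/|v|,0)$ except with probability $e^{-m/4}$. By symmetry, $\mathbb E\theta\theta^\top\preceq I/m$ and $|\mathbb E\theta|\le e^{-m/4}$. Independence of the blocks gives

$$
\int\Phi\Phi^\top d\gamma\preceq m^{-n}I,\qquad\Big|\int\Phi\,d\gamma\Big|\le e^{-m/4}. \tag{13}
$$

**Item 1.** We use the second moment method. Since $|\Phi|=1$, we have $\mathbb EZ(\psi_0)=e^{s^2/2}$. For independent $x,y\sim\gamma$, let $r_i=\langle\theta(x_i),\theta(y_i)\rangle$. Since $\prod_ir_i\le(r_1^2+r_2^2)/2$,

$$
\frac{\mathbb EZ(\psi_0)^2}{(\mathbb EZ(\psi_0))^2}=\mathbb Ee^{s^2\prod_ir_i}\le\mathbb Ee^{s^2r_1^2}\le(1-2s^2/m)^{-1/2}+2e^{s^2-m/4}\le1+Cs^2/m .
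$$

Here we used that the even moments of the inner product of independent uniform unit vectors in $\mathbb R^m$ are at most those of $\mathcal N(0,1/m)$. For small $c_0$, Chebyshev's inequality gives, with probability at least $0.9$,

$$
\log Z(\psi_0)\ge s^2/2-Cs/\sqrt m=(1-o(1))s^2/2 .
$$

The last step uses $s\sqrt m\ge cd^{1/48}$. Moreover, $\log Z(\psi_0)$ is $s$-Lipschitz in $g$. If $s\to\infty$, concentration therefore gives a bound of the form $(1-o(1))s^2/2$ with probability $1-o(1)$.

To pass to $\psi$, note that

$$
Z(\psi)\ge e^{-d^{-4}}\Big(Z(\psi_0)-\int_{\mathcal B}e^{-\psi_0}d\gamma\Big),\qquad
\mathbb E\int_{\mathcal B}e^{-\psi_0}d\gamma\le e^{s^2-d/10}\le e^{-d/20}.
$$

By (12), (13) and Markov's inequality, both this integral and $|\int\psi\,d\gamma|$ are at most $d^{-3}$ with probability $1-o(1)$. Thus $D(\psi)\ge(1-o(1))s^2/2$ with probability at least $0.8$, and with probability $1-o(1)$ if $s\to\infty$. Since $D\ge0$, both claims follow.

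**Item 2.** Let $\bar\psi=\mathbb E[\psi\mid\mathsf O]$, which has a $\delta$-Lipschitz gradient. We have

$$
\mathrm{KL}(\widehat q\,\|\pi_\psi)=\mathrm{KL}(\widehat q\,\|\gamma)+\int\psi\,d\widehat q+\log Z(\psi).
$$

Conditioning on $\mathsf O$ replaces $\psi$ by $\bar\psi$ in the middle term. Nonnegativity of $\mathrm{KL}(\widehat q\,\|\pi_{\bar\psi})$ then gives

$$
\mathbb E\,\mathrm{KL}(\widehat q\,\|\pi_\psi)\ge\mathbb E\log Z(\psi)-\mathbb E\log Z(\bar\psi)=\mathbb ED(\psi)-\mathbb ED(\bar\psi).
$$

Since $\mathbb E[\psi_0\mid\mathsf O]=s\langle\mathbb E[g\mid\mathsf O],\Phi\rangle$, (12) and (13) imply $\mathbb E\|\bar\psi\|_\gamma^2\le b^2$. The measure $\pi_{\bar\psi}$ is $\frac12$-strongly log-concave. By (F3), (1) and $j\le1+\sqrt{j(j-1)}$,

$$
D(\bar\psi)\le\|\nabla\bar\psi\|_\gamma^2\le\|\bar\psi\|_\gamma^2+\|\bar\psi\|_\gamma\|\nabla^2\bar\psi\|_\gamma\le\|\bar\psi\|_\gamma^2+\delta\sqrt d\,\|\bar\psi\|_\gamma .
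$$

Taking expectations gives $\mathbb ED(\bar\psi)\le b^2+\delta\sqrt d\,b$, as required. ∎
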